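# A Cyclic Criterion for Smooth Monotone Extension of Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a function given on an arbitrary subset $P$ of $\mathbb R^k$ has an extension that is increasing with respect to a closed convex cone, is $L$-Lipschitz, and has a gradient with a prescribed concave modulus of continuity. The value $L=\infty$ is allowed if $P$ lies in no hyperplane. We prove that a family of inequalities along *cycles* of data points is necessary for this, and is sufficient up to a factor $O(k)$ in the modulus. The extension is given by explicit formulas. For $\alpha$-Hölder gradients the factor is $O(k^{(1+\alpha)/2})$, and for the Paretian order this rate is optimal. For that order and $k\ge3$, the length of the cycles cannot be bounded. The criterion also covers data given by lower and upper bounds. For nonzero pointed cones, it characterizes the data that have a strictly increasing Lipschitz extension with the same order of smoothness.

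## 1. Introduction

Let utilities be assigned to the alternatives in a set $P\subset\mathbb R^k$. Chebotarev (2005) showed that they extend to a strictly increasing function on $\mathbb R^k$ exactly when they are *separably increasing*. His extensions are discontinuous in general, and he asked for conditions and constructions that give continuous ones. To speak of marginal utilities one needs more, namely a differentiable extension with a controlled gradient.

Differentiability brings in a new constraint. If $F$ is increasing and differentiable, $x\le y$, and $F(x)=F(y)$, then $\nabla F(x)=\nabla F(y)$. Indeed, $F(y+u)-F(x+u)$ has a minimum at $u=0$. Thus the order ties together the gradients at distant points, and such ties can form large networks.

We prove that it is nevertheless enough to examine one cycle of data points at a time, provided that the bound on the modulus of continuity of the gradient may be multiplied by $O(k)$. This holds for every closed convex ordering cone and every concave modulus, under the condition on $L$ stated in the abstract. Section 2 gives the criterion, the formulas, and the consequences for strictly increasing extensions. Section 3 shows, by examples on Pareto sets, that the factor is of the right order and that long cycles are needed. Earlier work is discussed in Section 4, and inexact data in Section 5. Derivatives of order higher than one are not treated.

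## 2. Notation, definitions, and main results

Fix a closed convex cone $K\subset\mathbb R^k$. Write $x\le y$ if $y-x\in K$, and $x<y$ if also $x\ne y$. A function $F$ is *increasing* if $x\le y$ implies $F(x)\le F(y)$, and *strictly increasing* if $x<y$ implies $F(x)<F(y)$. The *Paretian* order corresponds to $K=\mathbb R^k_+$. The norm $|\cdot|$ is Euclidean.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes at $0$ and nowhere else. Put $\varphi(r)=\int_0^r\omega$, and write $\varphi(p)=\varphi(|p|)$ for vectors $p$.

For $0<L\le\infty$ and $0<M<\infty$, let $\mathcal U(L,M)$ be the set of increasing $F\in C^1(\mathbb R^k)$ such that
$$|\nabla F(x)|\le L,\qquad |\nabla F(x)-\nabla F(y)|\le M\omega(|x-y|)\quad\text{for all }x,y.$$
Set $q(v)=L\operatorname{dist}(v,K)$, where $\infty\cdot0=0$. This function is positively homogeneous and subadditive. A function $F\in C^1$ is increasing with $|\nabla F|\le L$ if and only if
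$$F(x)-F(y)\le q(y-x)\quad\text{for all }x,y.\tag{1}$$

Let $P\subset\mathbb R^k$ be nonempty and $f:P\to\mathbb R$. A *comparison* is a quadruple $(x,p,y,p')$ with $x,y\in P$ and $p,p'\in\mathbb R^k$. It compares the test points $x+p$ and $y+p'$, and its *value* is
$$W(x,p,y,p')=f(y)-f(x)+q(y+p'-x-p)+M\varphi(p)+M\varphi(p').\tag{2}$$
If $F\in\mathcal U(L,M)$ extends $f$, then (1) and Taylor's formula give
$$W(x,p,y,p')\ge\nabla F(x)\cdot p-\nabla F(y)\cdot p'.\tag{3}$$
Cycles are arranged so that the unknown gradients in (3) cancel.

**Definition 1.** A *cycle* consists of comparisons $(x_j,p_j,y_j,p'_j)$ and weights $t_j>0$, where $j=1,\dots,2n$ is taken modulo $2n$, such that
$$\begin{aligned}y_{j+1}&=y_j,&t_jp'_j+t_{j+1}p'_{j+1}&=0&&\text{for odd }j,\\ x_{j+1}&=x_j,&t_jp_j+t_{j+1}p_{j+1}&=0&&\text{for even }j.\end{aligned}$$
The function $f$ is *$(L,M)$-cyclically increasing* if every cycle satisfies
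$$\sum_j t_j\,W(x_j,p_j,y_j,p'_j)\ge0.\tag{4}$$

Thus consecutive comparisons share a data point, which is the weighted mean of the two test points attached to it. For $\omega(r)=r$ and $L=\infty$, condition (4) says that
$$\sum_jt_j\big(f(x_j)-f(y_j)\big)\le\frac M2\sum_jt_j\big(|p_j|^2+|p'_j|^2\big)$$
whenever $x_j+p_j\le y_j+p'_j$ for all $j$.

We now describe the extension. Introduce *lower states* $(x,u)^-$ and *upper states* $(y,u)^+$, where $x,y\in P$ and $u\in\mathbb R^k$. A comparison $(x,p,y,p')$ and a weight $t>0$ define two *moves*,
$$(x,tp)^-\to(y,tp')^+\qquad\text{and}\qquad(y,-tp')^+\to(x,-tp)^-,$$
each of cost $tW(x,p,y,p')$. Cycles are exactly the closed sequences of moves that start at a lower state.

Fix $x_*\in P$. For each state $(x,u)^\pm$, take the infimum of the total costs of the sequences of moves that lead to it from $(x_*,0)^-$. Let $\Phi^\pm(x,\cdot)$ be the upper semicontinuous envelope of this function of $u$. With $\gamma$ the standard Gaussian density on $\mathbb R^k$, put
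$$g^\pm(x)=-\int\Phi^\pm(x,u)\,u\,\gamma(u)\,du.\tag{5}$$

Let $\kappa=908\,k$. If $\omega(r)=r^\alpha$ with $0<\alpha\le1$, let $\kappa=908\,k^{(1+\alpha)/2}$ instead. Define
$$\begin{aligned}a(z)&=\sup_{x,\,p}\big\{f(x)+g^-(x)\cdot p-\kappa M\varphi(p)-q(z-x-p)\big\},\\ b(z)&=\inf_{y,\,p'}\big\{f(y)+g^+(y)\cdot p'+\kappa M\varphi(p')+q(y+p'-z)\big\}.\end{aligned}\tag{6}$$
Finally, let $\mathcal S$ be the class of functions $\psi:\mathbb R^k\to\mathbb R$ such that
$$\psi(z)\le\lambda\psi(z+(1-\lambda)h)+(1-\lambda)\psi(z-\lambda h)+6\kappa M\lambda(1-\lambda)\varphi(h)$$
for all $z,h\in\mathbb R^k$ and $\lambda\in[0,1]$, and set
$$F(z)=\sup\{\psi(z)\mid\psi\in\mathcal S,\ \psi\le b\}.\tag{7}$$

Our main result is the following.

**Theorem 1.** *Let $K$ be a closed convex cone, $\omega$ a modulus, $P\subset\mathbb R^k$ a nonempty set, and $f:P\to\mathbb R$.*

*(a) If $f$ has an extension in $\mathcal U(L,M)$, then $f$ is $(L,M)$-cyclically increasing.*

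*(b) Suppose that $L<\infty$ or that $P$ lies in no hyperplane. If $f$ is $(L,M)$-cyclically increasing, then (5)–(7) are well defined and give an extension $F\in\mathcal U(L,36\kappa M)$.*

The cone and the Lipschitz bound are preserved exactly. Letting the modulus vary, we obtain a criterion for $C^1$ extensions.

**Corollary 1.** *A function on a nonempty bounded set has an increasing $C^1$ extension to $\mathbb R^k$ if and only if it is $(L,1)$-cyclically increasing for some $L<\infty$ and some modulus $\omega$.*

We turn to strict monotonicity. Fix $\omega$, and let $\mathcal U$ be the union of the classes $\mathcal U(L,M)$ over all finite $L$ and $M$. Call a number $c$ *feasible at $z$* if $f$ extends to a function on $P\cup\{z\}$ that equals $c$ at $z$ and is $(L,M)$-cyclically increasing for some finite $L$ and $M$. Let $a^*(z)$ and $b^*(z)$ be the infimum and the supremum of the numbers feasible at $z$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. With these two functions, Chebotarev's condition keeps its original form.

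**Theorem 2.** *Suppose that $K\ne\{0\}$ and $K\cap(-K)=\{0\}$. Then $f$ has a strictly increasing extension in $\mathcal U$ if and only if*
$$z<z'\quad\text{implies}\quad a^*(z)<b^*(z').\tag{8}$$
*If (8) holds and $f$ is $(L,M)$-cyclically increasing with $L<\infty$, then for each $\varepsilon>0$ such an extension exists in $\mathcal U(L+\varepsilon,\,36\kappa M+\varepsilon)$.*

The proofs are collected in Section 6.

## 3. Optimality of the criterion on Pareto sets

In this section the order is Paretian. A *Pareto set* is a set in which no two distinct points are comparable. Every bounded function on such a set has a strictly increasing extension (Chebotarev, 2005). For smooth extensions, however, finite Pareto sets already exhibit the full loss in Theorem 1.

**Theorem 3.** *Let $\omega(r)=r^\alpha$, $0<\alpha\le1$, and $k\ge6$. There are a finite Pareto set $P\subset\mathbb R^k$, a function $f:P\to\mathbb R$, and a number $L<\infty$ such that $f$ is $(L,1)$-cyclically increasing, while an extension of $f$ can belong to $\mathcal U(\infty,M)$ only if*
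$$M\ge k^{(1+\alpha)/2}/576.$$

Hence the best factor in Theorem 1(b) has order exactly $k^{(1+\alpha)/2}$. For Lipschitz gradients it has order $k$.

The next example shows that long cycles cannot be discarded.

**Proposition 1.** *Let $k\ge3$ and let $\omega$ be a modulus. There is a constant $C_0=C_0(k,\omega)$ with the following property. For all $N$ and $M$, some function on a finite Pareto set has no extension in $\mathcal U(M,M)$, although its restriction to any $N$ points has an extension in $\mathcal U(C_0,C_0)$.*

A cycle of at most $N$ comparisons involves at most $N$ data points. So these data satisfy (4), with both constants equal to $C_0$, on all such cycles.

## 4. The criterion in the context of utility and extension theory

Continuous monotone extension goes back to Nachbin (1965); for the strictly monotone case see Evren and Hüsseinov (2021). Order-preserving Lipschitz extension is studied by Gargiulo and Ok (2026). Dahmen, DeVore, and Micchelli (1991) constructed analytic monotone extensions of strictly monotone analytic data on the boundary of a square. The closest result we know of is due to Jiang and Luli (2026), who determined the least Lipschitz constant of the derivative of a monotone interpolant of finite data on the line. We know of no earlier counterpart of Theorem 1 in several variables.

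Without monotonicity, extension problems of this kind are usually solved by a *finiteness principle*: up to a constant factor, it suffices to test subsets of bounded size. See Brudnyi and Shvartsman (2001) for $C^{1,\omega}$, and Fefferman (2005) for higher smoothness and inexact data. Related principles hold for nonnegative functions (Fefferman, Israel, and Luli, 2017), for Lipschitz selections (Fefferman and Shvartsman, 2018), and for strongly convex functions (Drake, 2024). Proposition 1 excludes an answer of this form for the Paretian order when $k\ge3$. Theorem 1 supplies a replacement.

When gradients are prescribed along with values, the unconstrained problem is decided by conditions on pairs of points; see Le Gruyer (2009) and Azagra and Mudarra (2021). For finite data, unknown gradients can then be sought by convex programming (Herbert-Voss, Hirn, and McCollum, 2014). Our step from (6) to (7) is a monotone version of these constructions. It follows the insertion lemma of Ilmanen (1993), in the form developed by Kryštof (2018) and by Azagra and Mudarra, and we claim no novelty for the method of that step. Convex duality by itself would lead to networks of comparisons in which a data point is the mean of arbitrarily many test points. The content of Theorem 1 is that cycles suffice.

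Cyclic conditions are familiar from Rockafellar (1966) and from Afriat's (1967) theorem on revealed preference. There the unknowns are numbers, and least-cost potentials provide them. Here the unknowns are vectors, and $-\Phi^\pm(x,\cdot)$ is only a nonlinear substitute for a differential. Formula (5) extracts its linear part. This is the classical Steiner point formula; the idea of applying it to a least-cost function comes from Sellke's (2020) work on chasing convex bodies. The main new step is Lemma 3, which shows that the averaging respects the one-sided inequalities imposed by the order.

## 5. Extending utilities known only within bounds

In the construction above, lower states use only the requirement $F\ge f$, and upper states use only $F\le f$. The two requirements can therefore be separated.

Let $P_-$ and $P_+$ be nonempty subsets of $\mathbb R^k$, and let $f_\pm:P_\pm\to\mathbb R$. In comparisons, states, and formula (6), let $x$ range over $P_-$ and $y$ over $P_+$. Replace $f(x)$ by $f_-(x)$ and $f(y)$ by $f_+(y)$, and take $x_*\in P_-$. We say that $F$ *fits* the data if $F\ge f_-$ on $P_-$ and $F\le f_+$ on $P_+$.

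**Theorem 4.** *If some function in $\mathcal U(L,M)$ fits the data, then (4) holds for every cycle. Conversely, suppose that (4) holds for every cycle, and that either $L<\infty$ or $P_-\cap P_+$ lies in no hyperplane. Then (5)–(7) define a function in $\mathcal U(L,36\kappa M)$ that fits the data.*

Theorem 1 is the case $P_-=P_+$ and $f_-=f_+$. Theorem 4 also covers measurements with individual error bounds, and the insertion of a smooth increasing function between two arbitrary functions.

It would be of interest to find a criterion for higher derivatives, the best factor for cones other than the Paretian one, and a fast method of finding a violated cycle.

## 6. Proofs

We work in the setting of Section 5 until Theorem 4 is proved. Replacing $\omega$ by $M\omega$, we assume in Lemmas 2–4 that $M=1$.

The function $\varphi$ is convex, and $\varphi(r)\le r\omega(r)$. Since $\omega(r)/r$ is nonincreasing, $r\mapsto\varphi(\sqrt r)$ is concave. It follows that
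$$\varphi(\lambda r)\le\lambda^2\varphi(r)\quad(\lambda\ge1),\qquad\varphi(r+r')\le2\varphi(r)+2\varphi(r').\tag{9}$$
By convexity, the function
$$\rho(u,t)=t\,\varphi(u/t)$$
is nonincreasing in $t>0$.

**Lemma 1.** *Suppose that for each data point $x$ there is an odd, positively homogeneous function $\nu_x:\mathbb R^k\to\mathbb R$, and that every comparison satisfies*
$$W(x,p,y,p')\ge\nu_x(p)-\nu_y(p').$$
*Then (4) holds for every cycle.*

*Proof.* For even $j$ we have $t_j\nu_{x_j}(p_j)+t_{j+1}\nu_{x_{j+1}}(p_{j+1})=0$. For odd $j$ the corresponding terms with $y_j$ and $p'_j$ cancel. So the weighted sum of the lower bounds is zero. ∎

**Lemma 2.** *Under the assumptions of the converse part of Theorem 4, $|\Phi^\pm(x,u)|\le C_x(1+|u|^2)$, where $C_x$ does not depend on $u$.*

*Proof.* It suffices to join $(x_*,0)^-$ to $(x,u)^\pm$, and also $(x,u)^\pm$ to $(x_*,0)^-$, at cost at most $C_x(1+|u|^2)$. The first sequence gives the upper bound. Appending the second to any sequence from $(x_*,0)^-$ to $(x,u)^\pm$ produces a cycle, so (4) gives the lower bound. Both bounds pass to the envelope.

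If $L<\infty$, one or two moves with $t=1$ suffice, by (9).

Let $L=\infty$. For $x\in P_-$ and $y\in P_+$, the moves
$$(x,u)^-\to(y,u-t(y-x))^+,\qquad(y,u)^+\to(x,u-t(y-x))^-$$
have a vanishing $q$-term. For $t\ge1$ they cost at most $C_{x,y}(1+t+|u|^2)$.

Choose affinely independent points $z_0,\dots,z_k\in P_-\cap P_+$. The above moves with $x=y=z_i$ switch between the lower and upper states at $z_i$ without changing $u$. Hence a round trip from $z_0$ to $z_i$ can either add to $u$ or subtract from $u$ any multiple $s(z_i-z_0)$ with $s\ge2$. Two round trips add an arbitrary real multiple. So any states $(z_0,u)^\pm$ and $(z_0,u')^\pm$ are joined by a bounded number of moves, at cost at most $C(1+|u|^2+|u'|^2)$. One further move connects $z_0$ with any other data point, in either direction. ∎

In particular, the integrals (5) exist.

**Lemma 3.** *Under the same assumptions, every comparison satisfies*
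$$g^-(x)\cdot p-g^+(y)\cdot p'\le f_+(y)-f_-(x)+q(y+p'-x-p)+\kappa\varphi(p)+\kappa\varphi(p').\tag{10}$$

*Proof.* Put
$$v=p-p',\qquad d=|p|+|p'|,\qquad E_0=f_+(y)-f_-(x)+q(y-x-v).$$
We may assume that $E_0<\infty$. Write $A=\Phi^-(x,\cdot)$ and $B=\Phi^+(y,\cdot)$.

*Step 1: a common monotone majorant.* For all $u$ and $t>0$ there are moves $(x,u)^-\to(y,u-tv)^+$ and $(y,u)^+\to(x,u-tv)^-$. Each has cost
$$c(u,t)=tE_0+\rho(u,t)+\rho(u-tv,t).$$
Therefore
$$B(u-tv)\le A(u)+c(u,t),\qquad A(u-tv)\le B(u)+c(u,t).$$
These inequalities hold for the least costs, and they pass to the envelopes because $c$ is continuous in $u$.

Using two such moves of weight $t/2$, we also bound $A(u-tv)-A(u)$ and $B(u-tv)-B(u)$ by
$$tE_0+\rho(u,t/2)+2\rho(u-tv/2,t/2)+\rho(u-tv,t/2).$$
By (9), the last three terms are at most
$$2\rho(u,t),\qquad 8\rho(u,t)+2t\varphi(v),\qquad 4\rho(u,t)+4t\varphi(v),$$
respectively. Also $c(u,t)\le tE_0+3\rho(u,t)+2t\varphi(v)$. Thus, with $E=E_0+6\varphi(v)$,
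$$\max(A,B)(u-tv)\le\min(A,B)(u)+tE+14\rho(u,t).\tag{11}$$

Define
$$G(u)=\inf_{t>0}\big\{\min(A,B)(u+tv)+tE+14\rho(u+tv,t)\big\}.$$
By (11), $G\ge\max(A,B)$. The function $G$ is upper semicontinuous, and the choice $t=1$ shows that it has at most quadratic growth. Since $\rho$ is nonincreasing in its second argument, replacing $t$ by $t+s$ gives
$$G(u-sv)\le G(u)+sE\qquad(s\ge0).\tag{12}$$
The definition also gives $G(u-tv)\le\min(A,B)(u)+tE+14\rho(u,t)$. Hence, for every $t>0$,
$$0\le G(u)-A(u)\le G(u)-G(u-tv)+tE+14\rho(u,t),\tag{13}$$
and the same holds with $B$ in place of $A$.

If $v=0$, then (12) yields $E\ge0$. This proves (10) when $d=0$, so assume from now on that $d>0$.

*Step 2: splitting the average.* Set
$$\mu(u)=|u\cdot p|+|u\cdot p'|+d,\qquad t(u)=\frac1{4\mu(u)},$$
$$J(u)=G(u)-G(u-t(u)v)+t(u)E.$$
By (5), the left side of (10) equals
$$\int\big[-G\,(u\cdot v)+(G-A)(u\cdot p)-(G-B)(u\cdot p')\big]\gamma\,du.$$
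By (13) with $t=t(u)$, this is at most $I_1+I_2$, where
$$I_1=\int\big[-G\,(u\cdot v)+\mu J\big]\gamma\,du,\qquad I_2=14\int\mu(u)\,\rho(u,t(u))\,\gamma\,du.$$

*Step 3: $I_1\le E$.* If $v=0$, then $I_1=E/4\le E$. Let $v\ne0$. Fix $u_0\perp v$, and regard all functions as functions of $s$ on the line $u=u_0+sv$.

By (12), $H(s)=G(s)+sE$ is nondecreasing. Moreover, $J(s)=H(s)-H(s-t(s))$. Since $\gamma'(s)=-(u\cdot v)\gamma(s)$, integration by parts gives
$$-\int G\,(u\cdot v)\,\gamma\,ds=E\int\gamma\,ds-\int\gamma\,dH.\tag{14}$$

Let $T(\sigma)=\{s\mid 0\le s-\sigma\le t(s)\}$. For $s\in T(\sigma)$, the inequalities $|v|\le d\le\mu$ and $|u\cdot v|\le\mu$ give
$$|\mu(s)-\mu(\sigma)|\le t(s)\,d^2\le\frac{\mu(s)}4,\qquad\log\frac{\gamma(s)}{\gamma(\sigma)}\le t(s)\mu(s)+\frac{t(s)^2d^2}2\le\frac9{32}.$$
It follows that $\mu(s)\le\frac43\mu(\sigma)$ on $T(\sigma)$, and that $T(\sigma)$ has measure at most $5/(16\mu(\sigma))$. Consequently,
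$$\int_{T(\sigma)}\mu\gamma\,ds\le\frac5{16}\cdot\frac43\,e^{9/32}\,\gamma(\sigma)\le\gamma(\sigma).$$
Now $J(s)$ is at most the $dH$-measure of $[s-t(s),s]$. By Fubini's theorem,
$$\int\mu J\gamma\,ds\le\int\Big(\int_{T(\sigma)}\mu\gamma\,ds\Big)dH(\sigma)\le\int\gamma\,dH.$$
Adding this to (14) cancels the term $\int\gamma\,dH$. Integration over $u_0$ then gives $I_1\le E$.

*Step 4: the remaining term.* We have $I_2=\frac72\int\varphi(4\mu(u)|u|)\,\gamma\,du$. The Gaussian moments are
$$\int|u|^2\gamma\,du=k,\qquad\int(u\cdot p)^2|u|^2\gamma\,du=(k+2)|p|^2.$$
By Minkowski's inequality, the $L^2(\gamma)$ norm of $\mu(u)|u|$ is at most $(\sqrt{k+2}+\sqrt k)\,d\le2\sqrt{k+1}\,d$. Jensen's inequality for the concave function $\varphi(\sqrt r)$ yields
$$I_2\le\tfrac72\,\varphi\big(8\sqrt{k+1}\,d\big).$$

The left side of (10) is therefore at most
$$E_0+6\varphi(d)+\tfrac72\varphi\big(8\sqrt{k+1}\,d\big)\le E_0+454\,k\,\varphi(d).$$
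If $\varphi$ is homogeneous of degree $1+\alpha$, the last factor $k$ can be replaced by $k^{(1+\alpha)/2}$. Finally, $\varphi(d)\le2\varphi(p)+2\varphi(p')$. ∎

**Lemma 4.** *If (10) holds for every comparison, then the function (7) belongs to $\mathcal U(L,36\kappa)$ and fits the data.*

*Proof.* By (10) and the subadditivity of $q$, we have $a\le b$. Taking $p=z-x$ and $p'=z-y$ in (6) shows that $a$ is locally bounded below and $b$ is locally bounded above. So both are finite and locally bounded. Taking $p=p'=0$ gives $a\ge f_-$ on $P_-$ and $b\le f_+$ on $P_+$. Also $b(z-w)\le b(z)+q(w)$ for all $z,w$.

The gradient $\omega(|p|)\,p/|p|$ of $\varphi(p)$ has modulus of continuity at most $3\omega$. To see this, let $0<|p'|\le|p|$ and $r=|p-p'|$. Then $\omega(|p|)-\omega(|p'|)\le\omega(r)$. The unit vectors along $p$ and $p'$ differ by at most $\min(2,r/|p'|)$, and $\omega(|p'|)\min(2,r/|p'|)\le2\omega(r)$. The case $p'=0$ is immediate.

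For fixed $\lambda$ and $h$, write
$$T\psi(z)=\lambda\psi(z+(1-\lambda)h)+(1-\lambda)\psi(z-\lambda h),\qquad\delta=6\kappa\lambda(1-\lambda)\varphi(h).$$
If $\nabla\psi$ has modulus at most $3\kappa\omega$, then Taylor's formula and the convexity of $\varphi$ give $|T\psi-\psi|\le\delta$. Substituting $p=z-x-w$ and $p'=z-y+w$ in (6) represents $a$ as a supremum, and $b$ as an infimum, of such functions of $z$. Hence $a\in\mathcal S$ and $Tb\le b+\delta$.

The class $\mathcal S$ is closed under translations, convex combinations, addition of constants, and real-valued suprema. Thus $F$ is the largest member of $\mathcal S$ below $b$. In particular $a\le F\le b$, so $F$ fits the data.

The function $TF-\delta$ lies in $\mathcal S$ and below $b$. So does $F(\cdot-w)-q(w)$ whenever $q(w)<\infty$. By maximality, both are at most $F$. This proves (1) and the inequality
$$|TF-F|\le6\kappa\lambda(1-\lambda)\varphi(h).\tag{15}$$

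As $F$ is locally bounded, (15) with small $\lambda$ shows that $F$ is locally Lipschitz. Every mollification $F_\varepsilon$ also satisfies (15). Dividing by $\lambda$ and letting $\lambda\to0$, we get
$$|F_\varepsilon(z+h)-F_\varepsilon(z)-\nabla F_\varepsilon(z)\cdot h|\le6\kappa\varphi(h).$$
Let $|h|=|z-z'|=r$. Apply this estimate at $z$ with increment $h$, and at $z'$ with increments $z-z'$ and $z+h-z'$. The result is
$$|(\nabla F_\varepsilon(z)-\nabla F_\varepsilon(z'))\cdot h|\le6\kappa\big(2\varphi(r)+\varphi(2r)\big)\le36\kappa\,r\omega(r).$$
So $\nabla F_\varepsilon$ has modulus at most $36\kappa\omega$. By the Arzelà–Ascoli theorem, $F$ is $C^1$ and its gradient obeys the same bound. ∎

*Proof of Theorems 4 and 1.* If $F\in\mathcal U(L,M)$ fits the data, then (3) holds. Lemma 1 with $\nu_x(p)=\nabla F(x)\cdot p$ gives (4). The converse follows from Lemmas 2–4. ∎

*Proof of Corollary 1.* Sufficiency is Theorem 1(b). Conversely, let $F$ be an increasing $C^1$ extension, and let $P$ lie in the ball of radius $R$ about $0$. Choose $L$ larger than $\max|\nabla F|$ on the ball of radius $3R+3$. Choose a modulus $\omega_0$ that bounds the modulus of continuity of $\nabla F$ on that ball. Put $\omega(r)=\omega_0(r)+\Lambda r$.

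The point of $K$ nearest to a vector $v$ has norm at most $|v|$. Hence (1) holds for points in the ball of radius $R+1$. So (3) holds with $M=1$ when $|p|,|p'|\le1$.

If $r=\max(|p|,|p'|)>1$, then $W\ge\Lambda r^2/2-2\sup|f|$, while the right side of (3) is at most $2Lr$. For large $\Lambda$, (3) therefore holds in this case too. Now apply Lemma 1. ∎

*Proof of Theorem 2.* By Theorem 1, the numbers feasible at $z$ are exactly the values at $z$ of the extensions in $\mathcal U$. This gives the necessity of (8).

Assume (8), and fix $z<z'$. We first find an extension in $\mathcal U$ that is larger at $z'$ than at $z$. By (8), there are extensions $F_1,F_2\in\mathcal U$ with $F_1(z)<F_2(z')$. If either of them takes different values at $z$ and $z'$, we are done. Otherwise $F_2-F_1$ takes the same positive value at both points.

Choose $e$ with $e\cdot v>0$ for all nonzero $v\in K$. Put
$$\theta(x)=\tfrac12+\tfrac1\pi\arctan(e\cdot x),\qquad\chi(r)=\frac{r_+^2}{1+r_+^2},\qquad F=F_1+\theta\,\chi(F_2-F_1),$$
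where $r_+=\max(r,0)$. This is a smooth variant of Chebotarev's device of mixing two bounds by a strictly increasing weight. The function $F$ extends $f$, and $F(z)<F(z')$. Moreover,
$$\nabla F=(1-\theta\chi')\nabla F_1+\theta\chi'\nabla F_2+\chi\nabla\theta,$$
where $\chi$ and $\chi'$ are evaluated at $F_2-F_1$. Since $0\le\chi'\le1$, the function $F$ is increasing. The three coefficients and $\nabla\theta$ are bounded and Lipschitz, and $\min(r,1)\le\omega(r)/\omega(1)$. Hence $F\in\mathcal U$.

The open sets $\{(z,z')\mid F(z)<F(z')\}$, where $F$ runs over the extensions in $\mathcal U$, thus cover the separable metric space $\{(z,z')\mid z<z'\}$. Choose a countable subcover, given by functions $F_j\in\mathcal U(L_j,M_j)$. Take $\lambda_j>0$ with $\sum\lambda_j=1$ and $\sum\lambda_j(L_j+M_j)<\infty$. The series $\sum\lambda_jF_j$ converges, since all $F_j$ agree on $P$. Its sum is a strictly increasing extension in $\mathcal U$.

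For the last assertion, take a convex combination of this sum, with a small positive weight, and the extension from Theorem 1(b). ∎

*Proof of Theorem 3.* Let $m=\lfloor(k-2)/4\rfloor$ and $n=4m$, so that $m\ge k/9$. For $z\in\mathbb R^k$, put $\bar z=(z_3,\dots,z_{n+2})$. In $\mathbb R^n$, let $v_i=e_i-\frac1n(1,\dots,1)$, where $e_i$ are the coordinate vectors. For a large $\Lambda$, set
$$y_i=(\Lambda i,\ \Lambda(n+1-i),\ v_i,\ 0,\dots,0),\qquad P=\{0,y_1,\dots,y_n\}.$$
This is a Pareto set. Put $R=\sqrt m/8$ and $D=\varphi(R)$, and define $f(0)=0$ and $f(y_i)=-D$.

Suppose that $F\in\mathcal U(\infty,M)$ extends $f$. The points $w_i=(0,0,v_i,0,\dots,0)$ satisfy $w_i\le y_i$, $|w_i|\le1$, and $\sum w_i=0$. Hence
$$-D\ge F(w_i)\ge\nabla F(0)\cdot w_i-M\varphi(1).$$
Averaging over $i$ gives $M\ge D/\varphi(1)=R^{1+\alpha}\ge k^{(1+\alpha)/2}/576$.

It remains to verify (4) with $M=1$. Let $\bar p_{(1)}\le\dots\le\bar p_{(n)}$ be the coordinates of $\bar p$ in increasing order, and put
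$$\nu(p)=4D\sum_{j=m+1}^{3m}\bar p_{(j)}.$$
This function is odd, positively homogeneous, increasing, and Lipschitz with some constant $L_0$. Take $L=L_0+1$. By Lemma 1, it suffices to prove that $W(x,p,y,p')\ge\nu(p)-\nu(p')$.

Let $\eta=\operatorname{dist}(y+p'-x-p,K)$. Then $\nu(p')\ge\nu(p-(y-x))-L_0\eta$. So it is enough to show that
$$\nu(p)-\nu(p-(y-x))\le f(y)-f(x)+\eta+\varphi(p)+\varphi(p').\tag{16}$$
This is trivial for $x=y$. Two cases remain.

First let $x=0$ and $y=y_i$. After one coordinate of $\bar p$ is decreased, the new $j$th smallest coordinate is at least $\bar p_{(j-1)}$. So the sum in the definition of $\nu$ drops by at most $\bar p_{(3m)}-\bar p_{(m)}\le2|p|/\sqrt m$. Adding $1/n$ to every coordinate raises that sum by $1/2$. The left side of (16) is thus at most $D|p|/R-2D$. By convexity, $D|p|/R\le D+\varphi(p)$, and (16) follows.

Now let $x=y_i$ and $y\ne x$. One of the first two coordinates of $y-x$ is at most $-\Lambda$. Hence $\eta+|p|+|p'|\ge\Lambda$. The left side of (16) is at most $2L_0$, because $\nu(p)$ depends only on $\bar p$. Also $f(y)-f(x)\ge0$. So (16) holds once $\min(\Lambda/3,\varphi(\Lambda/3))\ge2L_0$. ∎

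*Proof of Proposition 1.* Take an even $n\ge N+2$. Define a zigzag in $\mathbb R^k$ by $z_0=0$ and
$$z_i=z_{i-1}+7e_1\quad(i\text{ odd}),\qquad z_i=z_{i-1}-7e_2\quad(i\text{ even}),\qquad 1\le i\le n.$$
The cubes $Q_i=z_i+(-3,3)^k$ are disjoint. For $i\ne j$, a point of $Q_i$ can lie below a point of $Q_j$ only if $i$ is even and $j=i\pm1$.

Let $0<\theta<1$ and $e=e_3-e_1$. Put $x_i=z_i$ for even $i$, and $x_i=z_i-\theta e_3$ for odd $i$. Let $P$ consist of the points $x_i$ together with $x_0+\theta e$ and $x_n+\theta e$. This is a Pareto set. Define $f(x_n+\theta e)=\theta$, and $f=0$ at all other points of $P$.

Any $N$ points of $P$ miss some $x_j$ with $0<j<n$. On the cubes $Q_i$ with $i\ne j$, define
$$\psi(z)=0\quad(i<j),\qquad\psi(z)=(z-x_i)\cdot e_3\quad(i>j).$$
This function is increasing on the union of these cubes, satisfies $|\psi|\le4$, and agrees with $f$ on $P\setminus\{x_j\}$. The function
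$$z\mapsto\sup\big(\{-4\}\cup\{\psi(z')\mid z'\le z\}\big)$$
is a bounded, increasing, lower semicontinuous extension of $\psi$. Convolve it with a fixed smooth, even probability density supported in the unit ball. The values on $P\setminus\{x_j\}$ do not change, because $\psi$ is affine on each cube. The resulting function lies in $\mathcal U(C_0,C_0)$, with $C_0$ depending only on $k$ and $\omega$.

Suppose that $f$ had an extension in $\mathcal U(M,M)$ for arbitrarily small $\theta$. The Arzelà–Ascoli theorem would give an increasing $C^1$ function $F$ with $F(z_i)=0$ for all $i$ and with
$$\nabla F(z_0)\cdot e=0,\qquad\nabla F(z_n)\cdot e=1.$$
But consecutive points $z_i$ are comparable and $F$ has equal values at them. By the observation in Section 1, all the gradients $\nabla F(z_i)$ coincide. This contradiction shows that every sufficiently small $\theta$ gives the required data. ∎
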